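# Square-root law for the maximal impact of meta-orders in the efficient, slow-learning Minority Game with real histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study meta-orders in the grand-canonical Minority Game when the public signal is the real history of price moves. Returns remain linear in the excess demand. We work in the efficient phase with logit choices, and take first the limit of slow learning and then that of a large market, at a fixed rescaled execution schedule. We prove that the largest impact a rescaled volume $q$ can produce is of order $\min(q,\sqrt q)$. With random signals, an impact arbitrarily close to $q$ is attainable at every size. In the further limit of many speculators per history, we compute the impact of every piecewise constant schedule in closed form. For buy orders it is then at most $Y_*\sqrt q$, with an explicit constant $Y_*\approx1.34$ that is sharp for large $q$. The impact of an individual order still depends on its speed of execution.

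**Keywords:** Minority Game; Market Impact; Meta-order; Square-root Law; Endogenous Information.

## 1. Introduction

A meta-order is a large order executed in small pieces, and its impact is the price change that it causes. Measured impact is roughly linear for small orders and grows like the square root of the volume for larger ones (Tóth et al., 2011; Bucci et al., 2019). One would like to derive this concavity from the behavior of the other traders.

Barato et al. (2013) posed the problem in the Minority Game (MG), where heterogeneous speculators learn to trade against predictable flows. They related the permanent impact to the information efficiency of the market. However, they found an impact linear in the order size. They attributed this to the linear relation between returns and excess demand, and suggested changing the price mechanism.

Other theories obtain concavity from a latent order book (Tóth et al., 2011; Donier et al., 2015), from fair pricing (Farmer et al., 2013), or from traders who filter the order flow (Durin et al., 2023; Saddier and Marsili, 2024; Bonart, 2026). The agents of the MG do no filtering. Each holds one random lookup table and uses it more often when it has been profitable.

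We keep these agents and the linear price mechanism, and restore a feature of the original game (Challet and Zhang, 1997): the signal is the string of the last $M$ price moves. Barato et al. draw it at random, a simplification that goes back to Cavagna (1999). Challet and Marsili (2000) and Coolen (2005) computed approximately the corrections that real histories bring to the stationary state. Closest to our mechanism is the observation of Challet et al. (2004) that, in the El Farol problem, a permanent bias reduces the number of histories visited and helps agents to coordinate. None of these works treats the response to an order of finite duration.

Our findings hold for slow learning, in a large market and in the efficient phase:

*i)* No fixed piecewise constant schedule of volume $q$ moves the price by more than $C\min(q,\sqrt q)$, and a suitable constant rate attains this order of magnitude.

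*ii)* When speculators are also numerous, the whole impact trajectory has a closed form.

*iii)* This closed form gives the sharp constant in the square-root bound for buy orders.

Section 2 defines the model, Sec. 3 states the results and Sec. 4 discusses their scope. The proofs are in the appendices.

## 2. Grand-canonical Minority Game with real histories

### 2.1 Model definition

A history is a string $\mu=(s_1,\dots,s_M)\in\{\pm1\}^M$, with $s_M$ the latest move. There are $P=2^M$ histories, $N_s=\lfloor n_sP\rfloor$ speculators and $\lfloor n_pP\rfloor$ producers, with $n_p>0$. Every agent has an independent uniform strategy in $\{\pm1\}^P$. We write $a_i$ for the strategy of speculator $i$ and $A_p$ for the sum of the producers' strategies.

If the meta-order buys $h(t)$ at time $t$, the excess demand, the scores and the price obey

$$A(t)=h(t)+A_p^{\mu(t)}+\sum_i a_i^{\mu(t)}\phi_i(t),$$

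$$U_i(t+1)=U_i(t)-a_i^{\mu(t)}A(t),\qquad \log p(t+1)=\log p(t)+A(t)/P .$$

Given the past, the decisions $\phi_i(t)\in\{0,1\}$ are independent, with means $m(\Gamma U_i(t))$. Here $m(y)=1/(1+e^{-y})$ and $\Gamma$ is the learning rate (Challet and Marsili, 2003). The next history is $(s_2,\dots,s_M,\operatorname{sign}A(t))$, with ties broken by a fair coin.

For functions of the history, $\langle f\rangle=P^{-1}\sum_\mu f_\mu$, $\|f\|^2=\langle f^2\rangle$ and $\|f\|_1=\langle|f|\rangle$. Products of such functions are pointwise. The variable $Z$ is standard normal, with density $\varphi$ and tail $\bar\Phi(s)=\Pr(Z>s)$.

### 2.2 The efficient phase

Let $n_s^*$ be the infimum of the $n_s$ for which some $f:\mathbb R\to[0,1]$ satisfies

$$n_s\,\mathbb E[Zf(Z)]>\sqrt{n_p+n_s\,\mathbb E f(Z)^2}.\tag{1}$$

Optimizing over $f$ gives the critical line of Barato et al., with $n_s^*\approx4.15$ for $n_p=1$. By Cauchy–Schwarz, $n_s^*\ge2$. We assume $n_s>n_s^*$ throughout.

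Scores that start from zero keep the form $\Gamma U_i=-a_i\cdot z$. Without a meta-order, $\mathbb E[A|\mu]=-\partial\Psi/\partial z_\mu$, where

$$\Psi(z)=\sum_i\log(1+e^{-a_i\cdot z})-A_p\cdot z .$$

Slow learning decreases $\Psi$. With high probability $\Psi$ has a unique minimizer $z^0$ (Lemma 1), at which $\mathbb E[A|\mu]=0$ for every $\mu$. The meta-order starts from this relaxed state, $\Gamma U_i(0)=y_i=-a_i\cdot z^0$. The variance of the excess demand there is $\sigma^2=\sum_i m'(y_i)$.

### 2.3 Meta-orders

We measure time, trading rate, volume and impact in the units

$$T_0=\frac{P}{\Gamma\sigma^2},\qquad h_0=\sigma\sqrt{\frac{\pi}{2M}},\qquad Q_0=h_0T_0,\qquad \Delta_0=\frac{Q_0}{P}.$$

The time $T_0$ is the learning time. At rate $h_0$, the unopposed drift over $M$ steps is comparable to the fluctuations over those steps.

A *schedule* is a step function $k$ with finitely many steps. The order trades $h(t)=h_0k(t/T_0)$, and its volume up to rescaled time $\tau$ is $q=\int_0^\tau|k|$.

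Let $x_\mu(\tau)$ be $P/Q_0$ times the sum of $A(t)$ over the times $t<\tau T_0$ at which $\mu(t)=\mu$. Then the change of log-price is $\Delta_0\langle x\rangle$, and $\mathbb E[A|\mu]=h_0\alpha_\mu$ with

$$\alpha=k-G(x),\qquad G(x)=\frac1{h_0}\sum_i a_i\Big[m(y_i)-m\Big(y_i-\frac{h_0}{\sigma^2}\,a_i\cdot x\Big)\Big].$$

With high probability both moves are possible after every history, because $|h|+|A_p^\mu|=o(P)$ while about $N_s/2$ speculators can trade on each side. At frozen scores the histories therefore form an irreducible finite Markov chain that depends smoothly on $x$. Let $w_\mu/P$ be its stationary law.

The increments of $x$ are $O(\Gamma)$. The averaging theorem of stochastic approximation (Kushner and Yin, 2003, Ch. 8) then shows that, as $\Gamma\to0$, $x$ converges in probability, uniformly on bounded intervals, to the solution of

$$\dot x=w\alpha,\qquad x(0)=0.\tag{2}$$

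This is the usual slow-learning limit (Marsili and Challet, 2001). We define the impact as $D_M(\tau)=\langle x(\tau)\rangle$. It is random only through the strategies. The game with random signals corresponds to $w\equiv1$.

## 3. Results

**Theorem 1 (square-root law).** *Let $n_s>n_s^*$. There are $c,C>0$, depending only on $n_s$ and $n_p$, such that for each fixed schedule and time $\tau$ the slow-learning impact satisfies the following, with probability tending to one as $M\to\infty$.*

*(a) $|D_M(\tau)|\le C\min(q,\sqrt q)$.*

*(b) For a constant rate $k>0$, $D_M(\tau)\ge c\min(k,\tau,k\tau)$. In particular, $k=\tau=\sqrt q$ gives $D_M(\tau)\ge c\min(q,\sqrt q)$.*

*(c) With random signals and a constant rate $k>0$, one has instead $D_M(\tau)\ge q(1-C\tau)$.*

The mechanism is as follows. A fast price rise confines the market to the few histories that contain many up moves. These recur often, so speculators quickly learn to sell after them. The price can thus rise only at a speed of order one, and a displacement $D$ takes a time of order $D$. Holding that displacement against the speculators takes a rate of order $D$. The volume needed is therefore of order $D^2$.

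When speculators are numerous, we can compute the impact. Suppose that the schedule takes the values $k_1,\dots,k_r$ on consecutive intervals ending at $\tau_1<\dots<\tau_r=\tau$. Define $c_1,\dots,c_r>0$ successively by

$$\mathcal L_{\tau_j}(s)=\log\Big(1+\sum_{i\le j}c_ie^{k_is}\Big),\qquad \mathbb E\,\mathcal L_{\tau_j}(Z)=\tau_j.\tag{3}$$

Each $c_j$ exists and is unique by monotonicity. Set

$$\mathcal D(\tau)=\mathbb E\,\mathcal L_\tau'(Z)=\mathbb E\,\frac{\sum_i k_ic_ie^{k_iZ}}{1+\sum_i c_ie^{k_iZ}}.\tag{4}$$

**Theorem 2 (exact impact).** *Fix $n_p$, a schedule and $\tau$. There is $C$ such that, for every sufficiently large $n_s$, the slow-learning impact satisfies*

$$|D_M(\tau)-\mathcal D(\tau)|\le C/\sqrt{n_s}$$

*with probability tending to one as $M\to\infty$.*

The proof identifies $\mathcal L_\tau(s)$ as the time spent per history among the histories whose normalized trend $M^{-1/2}\sum_j s_j$ is $s$. The population therefore responds to the trend, although no agent computes it. A final interval with $k_r=0$ gives the relaxation after the order.

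**Theorem 3 (sharp constants).** *The limiting impact (4) has the following properties.*

*(a) For every schedule with $k\ge0$,*

$$\mathcal D(\tau)\le Y_*\sqrt q,\qquad Y_*=\Big(2\int_{\mathbb R}\frac{\varphi^2}{\bar\Phi}\Big)^{1/2}\approx1.34 .$$

*The supremum of $\mathcal D/\sqrt q$ over such schedules of volume $q$ tends to $Y_*$ as $q\to\infty$.*

*(b) For a constant rate $k>0$, $\mathcal D$ is strictly concave in $\tau$, and $\mathcal D/k$ is strictly decreasing in $k$. If $k\to\infty$ with $\tau/k=\mathbb E(Z-\theta)^+$ fixed, then*

$$\frac{\mathcal D}{\sqrt q}\to Y(\theta)=\frac{\bar\Phi(\theta)}{\sqrt{\mathbb E(Z-\theta)^+}} .$$

Numerically, the maximum of $Y$ is about $0.83$, and $Y$ stays between about $0.69$ and $0.83$ for $0.2\le\tau/k\le2$. It tends to zero for very slow and for very fast execution.

## 4. Conclusion

The linear impact found in the MG is not forced by its linear price mechanism. In the efficient phase, slowly learning speculators who see the real price history limit the impact to the square root of the volume. The nonlinearity sets in at rates $h_0\asymp\sqrt{P/\log P}$, which are small compared with the typical excess demand.

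The results have three limitations. First, the square root describes the largest impact at a given volume. The empirical law is also nearly independent of the execution speed, which Theorem 3 reproduces only over a bounded range of speeds. Second, we send $\Gamma\to0$ before $M\to\infty$, so the threshold rule $\Gamma=\infty$ simulated by Barato et al. is not covered. Third, we do not treat the predictable phase, where the impact has a permanent part.

## Appendix A. The efficient state

We use the standard bounds on singular values of random sign matrices, the Hanson–Wright inequality and Talagrand's inequality for convex Lipschitz functions (Vershynin, 2018). Let $a$ be the matrix with columns $a_i$, and set

$$J=DG(0)=\sigma^{-2}\sum_i m'(y_i)\,a_ia_i^{\mathsf T}.$$

Note that $J_{\mu\mu}=1$.

**Lemma 1.** *There are $j_\pm>0$, depending only on $n_s$ and $n_p$, such that the following holds with probability tending to one. The function $\Psi$ has a unique minimizer, $\sigma^2\asymp P$, $\|a\|_{\rm op}\le C\sqrt P$, and*

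$$j_-I\le DG(x)\le j_+I\qquad\text{for all }\|x\|\le\sqrt M .$$

*For large $n_s$, also $\|J-I\|_{\rm op}\le C_0/\sqrt{n_s}$ with an absolute constant $C_0$.*

*Proof.* Here $|\cdot|$ is the Euclidean norm. Choose $f$ in (1) with values in $[\delta,1-\delta]$ for some $\delta>0$. We first claim that, in probability,

$$\min_{v\in[\delta,1-\delta]^{N_s}}|A_p+av|=o(P).\tag{5}$$

For a standard Gaussian matrix $\mathsf G$, standard Gaussian vectors $g,g'$ and a compact convex set $V$, the convex Gaussian min–max theorem (Thrampoulidis et al., 2015) gives

$$\Pr\Big(\min_V|\mathsf Gv|>t\Big)\le2\Pr\Big(\min_V\,(|v||g|-g'\cdot v)^+\ge t\Big).$$

Treat the producers as coordinates fixed at 1, and take $v_i=f(g_i')$ for the speculators. By (1), the minimum on the right vanishes with high probability. This proves (5) for Gaussian strategies.

By Theorem 2.3 of Han and Shen (2023), for any $V\subset[-1,1]^N$ with $N\asymp P$, the law of $\min_VP^{-2}|\mathsf Gv|^2$ is asymptotically unchanged when the Gaussian entries are replaced by random signs. Hence (5) holds.

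Litvak et al. (2005) show that, for a fixed ratio $N_s/P>1$, with high probability $\sum_i|a_i\cdot z|\ge cP|z|$ for all $z$. Since $\log(1+e^y)\ge vy+\delta|y|$ for $v\in[\delta,1-\delta]$, (5) gives $\Psi(z)\ge cP|z|$. As $\Psi$ is strictly convex and $\Psi(0)=N_s\log2$, it has a unique minimizer, with $|z^0|\le C$. Thus $\sum y_i^2\le CP$, and so $\sigma^2\asymp P$.

The same lower bound, together with $\|a\|_{\rm op}\le C\sqrt P$ and Cauchy–Schwarz, shows that

$$\#\{i:|a_i\cdot z|\ge c|z|\}\ge cP\qquad\text{for all }z.\tag{6}$$

For $\|x\|\le\sqrt M$, the numbers $y_i-h_0\sigma^{-2}a_i\cdot x$ have squared sum at most $CP$. All but $cP/2$ of them are therefore bounded by a constant, and (6) gives $DG\ge j_-I$. The upper bound follows from $m'\le1/4$.

For large $n_s$, all constants in the rest of the proof are absolute. Apply (6) to disjoint groups of $2P$ speculators, and use $\log(1+e^y)=y/2+\log(2\cosh(y/2))$. This gives

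$$\Psi(z)-\Psi(0)\ge cN_s\min(|z|,|z|^2)-C\sqrt{N_sP}\,|z| .$$

Hence $|z^0|\le C/\sqrt{n_s}$ and $\sum y_i^2\le CP$. The numbers $d_i=\frac14-m'(y_i)$ lie in $[0,\min(1,y_i^2)]$, so their sum is at most $CP$. By convexity and a union bound over sets of $\lceil CP\rceil$ columns,

$$\Big\|\sum d_ia_ia_i^{\mathsf T}\Big\|_{\rm op}\le CP\log n_s .$$

Together with $\|aa^{\mathsf T}/N_s-I\|_{\rm op}\le C/\sqrt{n_s}$, this proves the last claim. ∎

The only other estimate on the random strategies is Lemma 5. By the subsequence criterion for convergence in probability, we may fix a sequence of realizations satisfying both lemmas. From now on time ranges over a fixed bounded interval. Unless stated otherwise, $C$ may depend on this interval, the schedule, $n_s$ and $n_p$. It never depends on $M$ or on the cutoffs $K,R$ introduced below.

## Appendix B. The distribution of histories

Let $F$ be the potential of $G$, so that $F(0)=0$ and $dF=\langle G\,dx\rangle$. Put $H=\langle w\alpha^2\rangle$. Equation (2) gives

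$$\dot F=k\langle w\alpha\rangle-H\le\tfrac12(k^2-H).\tag{7}$$

By Lemma 1, $F\ge j_-\|x\|^2/2$ as long as $\|x\|\le\sqrt M$. So for large $M$,

$$\|x\|+\|\alpha\|+\textstyle\int H\le C.$$

The variance of $A$ at the current scores differs from $\sigma^2$ by at most $h_0\sigma^{-2}\sum_i|a_i\cdot x|\le CP/\sqrt M$. Let $\psi_\mu$ be the mean of the next move after $\mu$. The Berry–Esseen theorem and the choice of $h_0$ give

$$|\sqrt M\psi-\alpha|\le C(1+\alpha^2)/\sqrt M,\qquad \sqrt M|\psi|\le C(1+|\alpha|).\tag{8}$$

Call a pair $(u,B)$ of functions on $\{\pm1\}^j$ *balanced* if

$$u(s_2,\dots,s_{j+1})=\frac12\sum_{s_1}\Big[u(s_1,\dots,s_j)+\frac{s_{j+1}}{\sqrt M}B(s_1,\dots,s_j)\Big].\tag{9}$$

Stationarity says that $(w,\sqrt M\,w\psi)$ is balanced. The relation is linear, and it is preserved when the oldest sign is averaged out.

Set $n=M-\lfloor\sqrt M\rfloor$. A *block* is the set of all histories with given last $n$ signs, so there are $o(P)$ blocks. We write $\bar f$ for the block average of $f$, and regard it also as a function on $\{\pm1\}^n$. Let $S$ be $M^{-1/2}$ times the sum of the last $n$ signs.

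**Lemma 2.** *We have $\int\|w-\bar w\|_1\to0$, and $\int\langle(\bar w-K)^+\rangle\le C/\log K$ for $K\ge2$.*

*Proof.* Let $\mathcal K_j$ be the relative entropy of $j$ consecutive moves of the stationary frozen chain with respect to fair signs. The chain rule, convexity and (8) give

$$\mathcal K_{j+1}-\mathcal K_j\le\langle w\psi^2\rangle\le C(1+H)/M .$$

Thus $\langle\bar w\log\bar w\rangle=\mathcal K_n\le C(1+H)$, which gives the second claim. Also $\langle w\log(w/\bar w)\rangle=\mathcal K_M-\mathcal K_n\le C(1+H)/\sqrt M$. Pinsker's inequality gives the first claim. ∎

The next lemma is the bound on the speed of the price.

**Lemma 3.** *There is a block-constant weight $\omega\in(0,1]$ with $\langle1/\omega\rangle\le3M/n$ and*

$$\Big|\frac d{d\tau}\langle\omega x\rangle\Big|\le\frac\pi2+\frac{C(1+H)}{\sqrt M}.$$

*Proof.* Let $B=\sqrt M\,\overline{w\psi}$, and let $B_j$ be its average over all but its last $j$ arguments. Iterating (9) gives

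$$\bar w(s_1,\dots,s_n)=1+M^{-1/2}\sum_{j=0}^{n-1}s_{j+1}B_j(s_1,\dots,s_j).$$

Multiply by $\arctan S$ and average. In term $j$, averaging over $s_{j+1}$ produces a difference quotient of $\arctan$. We obtain

$$\langle\bar w\arctan S\rangle=\langle\omega B\rangle,\qquad \omega=\frac1M\sum_{j=0}^{n-1}\mathbb E\,\frac1{1+(S_j+\Xi_j)^2}.$$

Here $S_j$ is $M^{-1/2}$ times the sum of the last $j$ signs. The expectation is over $\Xi_j$, which is $M^{-1/2}$ times the sum of $n-j-1$ fair signs and a uniform variable on $[-1,1]$.

Each summand lies between $1/(2+S_j^2)$ and $1$. Jensen's inequality then gives $\langle1/\omega\rangle\le3M/n$. Finally $|\langle\omega B\rangle|\le\pi/2$, and (8) compares $\langle\omega B\rangle$ with $\langle\omega\dot x\rangle$. ∎

**Lemma 4.** *Let $d,e$ be functions on $\{\pm1\}^n$, with $|d|\le\kappa$ and $M\ge4\kappa^2$. There is a unique $u$ of mean zero such that $(u,du+e)$ is balanced. It is linear in $e$, and*

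$$\|u\|\le C_\kappa\|e\|,\qquad \|u\|_1\le C_\kappa\sqrt M\,\|e\|_1,$$

*where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Equation (9) reads $u=\mathcal Pu+\mathcal Te$. Here $\mathcal P$ evolves densities under the irreducible chain with bias $d/\sqrt M$, and $\mathcal Te$ has mean zero. This gives existence and uniqueness. Iterating,

$$u=\mathcal P^nu+\tilde e,\qquad \tilde e=\sum_{j<n}\mathcal P^j\mathcal Te,\qquad\|\tilde e\|_1\le\sqrt M\|e\|_1 .$$

To bound $\|\tilde e\|$, take independent fair signs and put $\mu_j=(s_{j+1},\dots,s_{j+n})$. Define $V_0=0$ and

$$V_{j+1}=V_j+s_{j+n+1}\big(d(\mu_j)V_j+e(\mu_j)\big)/\sqrt M .$$

By induction, $\mathbb E[V_j|\mu_j]=\sum_{i<j}\mathcal P^i\mathcal Te(\mu_j)$. Also

$$\mathbb EV_{j+1}^2\le(1+2\kappa^2/M)\,\mathbb EV_j^2+2\|e\|^2/M .$$

Hence $\|\tilde e\|\le C_\kappa\|e\|$.

The $n$-step density $\rho_\mu$ started from $\mu$ is a product of $n$ factors $1\pm d/\sqrt M$. Therefore $\langle\rho_\mu^2\rangle\le e^{\kappa^2}$ and $\langle1/\rho_\mu\rangle\le e^{2\kappa^2}$.

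The second bound and Jensen's inequality give $\langle\min(\rho_\mu,\rho_\nu)\rangle\ge e^{-2\kappa^2}/2$. So $\mathcal P^n$ contracts mean-zero functions in $\|\cdot\|_1$ by the factor $1-e^{-2\kappa^2}/2$, and $\|u\|_1\le C_\kappa\|\tilde e\|_1$. The first bound gives $\|u\|\le C_\kappa\|u\|_1+\|\tilde e\|$. Both claims follow. ∎

## Appendix C. The response of the speculators

The frequencies $w$ depend on the strategies. We handle this by proving estimates that hold simultaneously for all block-constant frequencies. Conjugation by random signs is a known device in random matrix theory (Anderson and Farrell, 2014).

Write $\hat v_i=a_i\cdot v/\sqrt P$, and normalize norms on $\mathbb R^{N_s}$ by $P$ as well. Call a family of vectors *tame* if

$$\lim_{R\to\infty}\limsup_{M\to\infty}\,\sup_v\|(|v|-R)^+\|=0 .$$

Equivalently, their squared entries are asymptotically uniformly integrable. Let $\mathcal W_r$ be the set of products of at most $r$ factors, each equal to $J$ or to a block-constant diagonal matrix with entries in $[-1,1]$.

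**Lemma 5.** *Almost surely on the events of Lemma 1, for each $r$ and uniformly in $X\in\mathcal W_r$,*

$$\langle X\mathbf 1\rangle=P^{-1}\operatorname{tr}X+o(1),$$

*and the families $X\mathbf 1$ and $\widehat{X\mathbf 1}$ are tame.*

*Proof.* Multiply entry $\mu$ of every agent's strategy by an independent fair sign $\epsilon_\mu$, and let $\Sigma=\operatorname{diag}(\epsilon)$. This preserves the law of the strategies, the $y_i$ and the conclusions of Lemma 1. It sends $X$ to $\Sigma X\Sigma$. The three quantities become

$$\epsilon^{\mathsf T}X\epsilon/P,\qquad\Sigma X\epsilon,\qquad a^{\mathsf T}X\epsilon/\sqrt P .$$

Condition on the original strategies and fix $X$ and a small $\delta>0$. By Hanson–Wright, the first quantity is within $\delta$ of $P^{-1}\operatorname{tr}X$, except with probability $2e^{-c_r\delta^2P}$.

For $T=X$ or $T=a^{\mathsf T}X/\sqrt P$, the function $\|(|T\epsilon|-R)^+\|$ is convex and $C_r/\sqrt P$-Lipschitz in $\epsilon$. Its mean is at most $C_r/R$, because the entries of $T\epsilon$ have bounded fourth moments. By Talagrand's inequality, it exceeds $C_r/R+\delta$ with probability at most $2e^{-c_r\delta^2P}$.

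There are $o(P)$ blocks, so $\mathcal W_r$ has an operator-norm $\delta$-net of size $e^{o(P)}$. A union bound and Borel–Cantelli finish the proof. ∎

Let $w^K=\min(\bar w,K)$, and define a matrix $X(\tau)$ by

$$\dot X=\operatorname{diag}(w^K)(kI-JX),\qquad X(0)=0.\tag{10}$$

While $k$ is constant, the $J$-norm of $(X-kJ^{-1})v$ is nonincreasing for every $v$. Hence $\|X\|_{\rm op}\le C$. This constant depends only on the schedule and on the bounds for the spectrum of $J$. Put

$$\xi_\mu=X_{\mu\mu},\qquad L=\int_0^\tau w,\qquad L^K=\int_0^\tau w^K .$$

**Proposition 6.** *(a) If $K\to\infty$ slowly enough with $M$, then $\|\bar x-\bar\xi\|\to0$ and $\|\bar L-L^K\|_1\to0$, uniformly in time.*

*(b) Let $u$ and $b$ be the increments of $\bar L$ and $\bar x$ over a time interval. Then $(u,\,b+\varepsilon u+e)$ is balanced, for some functions $\varepsilon,e$ with $\max|\varepsilon|\to0$ and $\sqrt M\|e\|_1\to0$.*

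*Proof.* We fix $K$ and compare $x$ with $x^*=X\mathbf 1$ by the relative energy method (Dafermos, 1979). Let $g=Jx^*$.

*Step 1: the reference solution.* The Dyson series of (10) converges uniformly in operator norm. Its terms are integrals of elements of the sets $\mathcal W_r$, against measures whose mass is bounded uniformly in $M$. The conclusions of Lemma 5 pass to such series by linearity and convexity. Thus $x^*$, $\dot x^*$, $g$, $\dot g$ and their hatted versions are tame.

Apply the trace formula to $\operatorname{diag}(f)X$ with $f=\operatorname{sign}(\bar x^*-\bar\xi)$. This gives $\|\bar x^*-\bar\xi\|_1\to0$. Since $x^*$ is tame and $\xi$ is bounded,

$$\|\bar x^*-\bar\xi\|\to0.\tag{11}$$

Applied to $X^{\mathsf T}J\operatorname{diag}(\mathbf 1_E)JX$, the trace formula gives $\langle\mathbf 1_Eg^2\rangle\le C_1\langle\mathbf 1_E\rangle+o(1)$ for every union of blocks $E$. Here $C_1$ does not depend on $K$. So the set $E_\tau=\{\overline{g^2}>2C_1\}$ has density $o(1)$, uniformly in time. By Lemma 2,

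$$\textstyle\int\langle\bar w\mathbf 1_{E_\tau}\rangle\to0.\tag{12}$$

*Step 2: the nonlinearity.* Taylor's formula gives

$$|\langle v\,(G(v')-Jv')\rangle|\le\frac CP\sum_i|\hat v_i|\,|\hat v'_i|\min\big(1,|\hat v'_i|/\sqrt M\big).\tag{13}$$

For bounded $\|v\|$ and $\|v'\|$, this is $o(1)$ as soon as $\hat v$ or $\hat v'$ is tame.

*Step 3: the relative energy.* Let $g^R$ be $g$ clipped to $[-R,R]$. Set

$$\alpha^R=k-g^R,\qquad\eta=\alpha-\alpha^R,\qquad \mathcal E=F(x)-\langle g^Rx\rangle+\tfrac12\langle gx^*\rangle .$$

Write $o_R(1)$ for terms that vanish, uniformly in time, when $M\to\infty$ and then $R\to\infty$. Tameness gives $\|g-g^R\|+\|\dot g-\dot g^R\|=o_R(1)$.

By (13), $\|G(x^*)-g\|=o(1)$ and $F(x^*)=\frac12\langle gx^*\rangle+o(1)$. Strong convexity of $F$ then yields

$$\mathcal E\ge\tfrac12 j_-\|x-x^*\|^2-o_R(1).$$

By (13) again, $\langle\dot gx\rangle=\langle\dot x^*G(x)\rangle+o(1)$. Therefore

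$$\dot{\mathcal E}=-\langle\eta(\dot x-\dot x^*)\rangle+o_R(1)=-\langle w\eta^2\rangle-\langle(w-w^K)\alpha^R\eta\rangle+o_R(1).$$

The negative part of $w-w^K$ is at most $\min(K,|w-\bar w|)$. Its contribution to the time integral vanishes, by Lemma 2 and $\|\eta\|\le C$. For the positive part,

$$(w-w^K)^+|\alpha^R\eta|\le\tfrac12w\eta^2+\tfrac12\big(|w-\bar w|+(\bar w-K)^+\big)(\alpha^R)^2 .$$

The block average of $(\alpha^R)^2$ is at most $C$ outside $E_\tau$. By Lemma 2 and (12), the last term therefore integrates to at most $C/\log K+o(1)$. Since $\mathcal E(0)=0$, we conclude that

$$\sup_\tau\|x-x^*\|^2+\textstyle\int\langle w\eta^2\rangle\le C/\log K+o_R(1).\tag{14}$$

Together with (11) and Lemma 2, this proves (a).

*Step 4: the balance relation.* For large $M$, we have $\alpha^2\le4\eta^2$ wherever $|\alpha|>M^{1/8}$. As $K$ is arbitrary, (14) gives

$$\textstyle\int\langle w\alpha^2\mathbf 1_{|\alpha|>M^{1/8}}\rangle\to0.$$

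Integrate the balanced pair $(w,\sqrt Mw\psi)$ over the interval, average over blocks, and use (8). The error from $|\alpha|\le M^{1/8}$ is at most $CM^{-1/4}u$ pointwise. The remaining error is $o(M^{-1/2})$ in $\|\cdot\|_1$. This proves (b). ∎

It remains to estimate the diagonal response $\xi$.

**Lemma 7.** *For every $K$ and $\mu$,*

$$\tfrac12j_-\xi_\mu^2\le\int_0^\tau k\,d\xi_\mu,\qquad|\xi_\mu|\le j_-^{-1/2}\int_0^\tau|k|\,dL^K_\mu .$$

*For a constant rate $k>0$, also $\xi_\mu\ge\frac k3\min(L^K_\mu,1)$.*

*Proof.* Let $v$ be column $\mu$ of $X$, so that $v_\mu=\xi_\mu$, and let $|v|_J^2=v^{\mathsf T}Jv$. Equation (10) gives

$$\tfrac12|v|_J^2+\sum_\nu\int\big(k\delta_{\mu\nu}-(Jv)_\nu\big)^2dL_\nu^K=\int k\,d\xi_\mu .\tag{15}$$

This proves the first bound.

Since $J_{\mu\mu}=1$, we have $|(Jv)_\mu|\le|v|_J$. So $\frac d{d\tau}\frac12|v|_J^2\le|k|\,w_\mu^K|v|_J$, and $|v|_J\le\int|k|\,dL^K_\mu$. This proves the second bound.

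For constant $k$, it also shows that $|(Jv)_\mu|\le kL_\mu^K$. Keeping only the term $\nu=\mu$ in (15),

$$k\xi_\mu\ge k^2\int_0^{L^K_\mu}\big((1-l)^+\big)^2dl\ge\tfrac13k^2\min(L^K_\mu,1).\qquad∎$$

## Appendix D. The square-root law

We prove Theorem 1. Take $K$ as in Proposition 6, and write $D=D_M(\tau)=\langle\xi\rangle+o(1)$. The case $q=0$ is trivial.

*(a)* Since $\langle w^K\rangle\le1$, Lemma 7 gives $|D|\le j_-^{-1/2}q+o(1)$.

Next, multiply the first bound of Lemma 7 by $\omega$ and average. The weight is block-constant and $k$ has finitely many steps, so Proposition 6(a) lets us replace $\xi$ by $x$ on the right. By Lemma 3,

$$\tfrac12j_-\langle\omega\xi^2\rangle\le\int k\,d\langle\omega x\rangle+o(1)\le\tfrac\pi2q+o(1).$$

Cauchy–Schwarz now gives

$$D^2\le\langle1/\omega\rangle\langle\omega\xi^2\rangle+o(1)\le\frac{3\pi}{j_-}\,q+o(1).$$

The coefficients of $q$ in both bounds are independent of the schedule.

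*(b)* Let $\nu=\langle\min(\bar L,1)\rangle$. Lemma 7, Proposition 6(a) and the equality in (7) give

$$\nu\le3D/k+o(1),\qquad\|x\|^2\le2kD/j_- .$$

Apply Lemma 4 to $\bar L-\tau$, using Proposition 6(b) with $d=\varepsilon$ and $\kappa=1$. We get $\bar L=u_1+u_2$, with $\|u_1\|_1=o(1)$ and $\|u_2\|\le\tau+C_2\|x\|+o(1)$ for an absolute constant $C_2$. The set $\{\bar L>1\}$ has density at most $\nu$, so

$$\tau=\langle\bar L\rangle\le\nu+\sqrt\nu\,(\tau+C_2\|x\|)+o(1).$$

If $\nu\ge1/4$, then $D\ge k/12-o(1)$. Otherwise

$$\tau/2\le\big(3/k+C_2\sqrt{6/j_-}\big)D+o(1).$$

In both cases $D\ge c\min(k,\tau,k\tau)$ for large $M$.

*(c)* If $w\equiv1$, then $\dot\alpha=-DG(x)\alpha$, so $\|\alpha\|\le k$ and $\|x\|\le k\tau$. Hence $\dot D\ge k-j_+k\tau$, and we integrate. ∎

## Appendix E. The exact impact

### Proof of Theorem 2

Write $f\simeq f'$ if $\|f-f'\|\le C/\sqrt{n_s}+o(1)$ with $C$ independent of $n_s$. We show by induction over the steps of the schedule that $\bar x(\tau_j)\simeq\mathcal L'_{\tau_j}(S)$. At time zero both sides vanish.

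Consider the step from $\tau_{j-1}$ to $\tau_j$, with rate $k$. Let $u$ and $b$ be the increments of $\bar L$ and $\bar x$, and define

$$\beta(l,s)=\big(k-\mathcal L'_{\tau_{j-1}}(s)\big)(1-e^{-l}).$$

For $l\ge0$, both $|\beta|$ and $|\partial_l\beta|$ are at most $2\max_i|k_i|$.

By (10) and Lemma 1,

$$\dot\xi_\mu=w_\mu^K\big(k-\xi_\mu+O(n_s^{-1/2})\big).$$

Solving this scalar equation, and using Proposition 6(a) and the induction hypothesis, we find $b\simeq\beta(u,S)$.

On the other hand, (3) shows that $\ell=\mathcal L_{\tau_j}-\mathcal L_{\tau_{j-1}}\ge0$ solves $\ell'=\beta(\ell,s)$. With $\epsilon=M^{-1/2}$, the pair

$$u^*=\frac{\ell(S+\epsilon)+\ell(S-\epsilon)}2,\qquad B^*=\frac{\ell(S+\epsilon)-\ell(S-\epsilon)}{2\epsilon}$$

is exactly balanced. Indeed, $u^*+\epsilon s_{n+1}B^*$ is a symmetric function of $s_1,\dots,s_{n+1}$.

The derivatives $\ell'$ and $\ell''$ are bounded, so $B^*=\beta(u^*,S)+o(1)$ uniformly. Also $\langle u-u^*\rangle\to0$, by the central limit theorem and the normalization in (3).

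Subtract $(u^*,B^*)$ from the pair in Proposition 6(b), and let $v$ be $u-u^*$ minus its mean. By the mean value theorem, $(v,\,dv+e'+e)$ is balanced, with

$$|d|\le2\max_i|k_i|+1,\qquad e'\simeq0,\qquad\sqrt M\|e\|_1\to0 .$$

By Lemma 4, $u-u^*$ is the sum of a term $\simeq0$ and a term that vanishes in $\|\cdot\|_1$. Since $\beta$ is bounded and Lipschitz in $l$, it follows that $b\simeq\beta(u,S)\simeq\ell'(S)$. This closes the induction. Averaging over histories and using the central limit theorem proves the theorem. ∎

### Proof of Theorem 3

Put $\zeta=\mathcal L_\tau'$ and $f=\partial_\tau\mathcal L_\tau$. Within a step of rate $k$, $f$ is a positive multiple of $e^{ks-\mathcal L_\tau(s)}$. Hence

$$\partial_\tau\zeta=f'=(k-\zeta)f,\qquad\textstyle\int\varphi f=1 .$$

The first relation is a form of the equation of Thomas (1944) for ion exchange, and the logarithm in (3) is his linearizing substitution.

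*Upper bound in (a).* If all rates are nonnegative, $\zeta$ is bounded and decays exponentially as $s\to-\infty$. For $k>0$, integration by parts gives

$$\frac d{d\tau}\,\frac12\int\bar\Phi\zeta^2=\int\bar\Phi\,\zeta(k-\zeta)f\le k\int\bar\Phi f'=k\int\varphi f=k .$$

The boundary terms vanish because $f\le Ce^{ks}$. For $k=0$ the derivative is nonpositive. Thus $\int\bar\Phi\zeta^2\le2q$, and

$$\mathcal D^2=\Big(\int\varphi\zeta\Big)^2\le\int\frac{\varphi^2}{\bar\Phi}\int\bar\Phi\zeta^2\le Y_*^2q .$$

*Sharpness.* Let $\lambda=\varphi/\bar\Phi$, which is increasing, and let $\Pi(\theta)=\mathbb E(Z-\theta)^+$. Choose $\theta_1<\dots<\theta_r$, and put $\lambda_j=\lambda(\theta_j)$ and $\lambda_0=0$. On step $j$, trade at rate $B\lambda_j$ for a time $B(\lambda_j-\lambda_{j-1})\Pi(\theta_j)$.

The logarithm in (3) differs by at most $\log(r+1)$ from the maximum of the corresponding affine functions. The Gaussian mean of that maximum is strictly increasing in the newest intercept. By induction on $j$, as $B\to\infty$,

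$$\mathcal L_\tau(s)/B\to\sum_j(\lambda_j-\lambda_{j-1})(s-\theta_j)^+ .$$

These functions are convex with bounded slopes, so their derivatives converge almost everywhere. Therefore

$$\frac{\mathcal D}B\to\sum_j(\lambda_j-\lambda_{j-1})\bar\Phi(\theta_j),\qquad\frac q{B^2}=\sum_j\lambda_j(\lambda_j-\lambda_{j-1})\Pi(\theta_j).$$

As the points $\theta_j$ fill the line, the two sums tend to

$$\int\bar\Phi\,d\lambda=\frac{Y_*^2}2,\qquad\int\Pi\lambda\,d\lambda=\frac12\int\bar\Phi\lambda^2=\frac{Y_*^2}4 .$$

So $\mathcal D/\sqrt q$ comes arbitrarily close to $Y_*$ for all large $q$.

*(b)* The case $r=1$ of the last computation gives the limit $Y(\theta)$.

For a constant rate, write $m=m(kZ+\log c_1)$. Then

$$\frac{d\mathcal D}{d\tau}=k\Big(1-\frac{\mathbb Em^2}{\mathbb Em}\Big).$$

The ratio is the mean of $m(y)$ under the density proportional to $m(y)\exp(-y^2/2k^2+y\log c_1/k^2)$. It increases strictly with $c_1$, and hence with $\tau$. This proves concavity.

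Finally, $\mathcal D/k=\mathbb E[1-e^{-\mathcal L_\tau(Z)}]$. For two rates and the same $\tau$, the increasing functions $\mathcal L_\tau$ have equal Gaussian means and cross exactly once. The one with the larger rate is therefore larger in convex order. Since $1-e^{-l}$ is strictly concave, $\mathcal D/k$ is strictly decreasing in $k$. ∎
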